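# Coordinate great circle descent can converge to a non-stationary point of a least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate great circle descent minimizes a penalized loss on the unit sphere by exact searches in cyclic order. Zeng and Wu (2013) justified it under the assumption that every coordinate great circle carries a single minimizer. We show that this assumption cannot be removed, even for least squares with or without a lasso penalty. We give an explicit problem in four variables and an open set of initial values from which the sweeps converge geometrically to a non-stationary point. Every search along the way has a unique minimizer and strictly lowers the objective, yet no limit point is stationary. Four is the smallest dimension in which this can happen. In dimension $p\ge5$ we construct problems of bounded condition number on which a uniformly random start fails in the same way with probability at least $1-6e^{-cp}$. The two deterministic starts considered by Zeng and Wu can also fail. The data in these examples are specially chosen, but for each small stopping tolerance, termination with a large gradient occurs on an open set of data.

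**AMS 2000 subject classifications:** Primary 65K05, 90C26; secondary 62J07.

**Keywords and phrases:** Coordinate descent, Counterexample, Lasso, Random initialization, Unit-norm constraint.

## 1. INTRODUCTION

Penalized estimation of a direction, as in the single-index model, leads to the problem

$$
\min_{\beta\in\mathbb R^p}\ Q(\beta)=\frac12\beta^TS\beta-r^T\beta+\sum_{j=1}^p\lambda_j|\beta_j|\qquad\text{subject to }\|\beta\|=1, \tag{1}
$$

with weights $\lambda=(\lambda_1,\dots,\lambda_p)^T\ge0$. Every positive definite $S$ and every $r$ arise from a least squares loss, with design $S^{1/2}$ and response $S^{-1/2}r$.

Zeng and Wu (2013) proposed to minimize over the great circle through the current point and the coordinate vector $e_j$, for $j=1,\dots,p$ in turn. Their Theorems 1 and 2 give stationarity in the limit when the minimizer is unique on every great circle through every $e_j$. They implement the algorithm for (1) without verifying this hypothesis. One might expect it to be unnecessary there. Without the constraint, coordinate descent for the lasso has stationary limit points (Tseng, 2001). With the constraint but no penalty, (1) can be solved globally by an eigenvalue computation (Gander et al., 1989).

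For general objectives some hypothesis is needed. Powell (1973) designed differentiable functions on $\mathbb R^3$ for which coordinate descent approaches a closed loop on which the gradient stays away from zero; see also Wright (2015). This is the work closest to ours, and the idea of a limiting loop with non-unique minimizers on its edges is Powell's. Uniqueness can be dropped for two blocks (Grippo and Sciandrone, 2000), but it remains an assumption in the theory of exact block minimization on manifolds (Peng and Vidal, 2023). Gutman and Ho-Nguyen (2019) make a manifold coordinate method fail by selecting directions that become nearly dependent. Chen et al. (2026) prove a Kurdyka–Łojasiewicz inequality for a class of problems containing (1), which yields convergence for methods satisfying sufficient decrease and relative error conditions. None of these results decides the question for (1), where the loss must be quadratic and the search circles are prescribed.

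We show that the algorithm can fail on (1), and in a way that has no Euclidean counterpart. In $\mathbb R^p$, an iterate inside a sweep takes each component from one of the two ends of that sweep. If the ends of the sweeps converge, then all iterates converge, and the limit is a coordinatewise minimum of any continuous objective. On the sphere, consider the directions

$$
(1,2,4,8)\to(16,2,4,8)\to(16,32,4,8)\to(16,32,64,8)\to(16,32,64,128).
$$

Each arrow is a move along a coordinate great circle, and the last direction equals the first. A sweep can therefore consist of four long steps and end where it began.

We make this loop attract an open set of initial values for a least squares loss (Theorem 1). In contrast, every run has a stationary limit point when $p\le3$ (Theorem 2). A stopping rule that compares consecutive sweeps is deceived on an open set of data, whose radius is proportional to the tolerance (Theorem 3). Zeng and Wu use or suggest three initial values: $e_1$, the rescaled unconstrained minimizer, and a random point. We construct failures for each of them (Theorems 4 and 5), using a positive penalty for the second. For the third, exponentially many restarts are needed.

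Section 2 introduces the loss functions used throughout. Section 3 contains the explicit example and the minimality of its dimension. Section 4 treats stopping rules and deterministic starts, Section 5 treats random starts, and Section 6 discusses the scope of the results.

## 2. A FAMILY OF QUADRATIC LOSS FUNCTIONS

For a unit vector $\beta\ne\pm e_j$, let $\mathcal C(\beta,e_j)$ be the unit circle in the span of $\beta$ and $e_j$. A *run* is a sequence $\beta^0,\beta^1,\dots$ in which $\beta^k$ is a global minimizer of $Q$ on $\mathcal C(\beta^{k-1},e_j)$, where $j\equiv k \pmod p$. If $\beta^{k-1}=\pm e_j$, the step is skipped and $\beta^k=\beta^{k-1}$. The $n$th *sweep* ends at $\beta^{pn}$. Following Zeng and Wu, a unit vector $\beta$ is *stationary* if

$$
Q'_s(\beta;\alpha)=\lim_{\delta\downarrow0}\frac1\delta\Big\{Q\Big(\frac{\beta+\delta\alpha}{\|\beta+\delta\alpha\|}\Big)-Q(\beta)\Big\}\ge0\quad\text{for all }\alpha .
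$$

Where $Q$ is differentiable, this says that $\operatorname{grad}Q(\beta)=(I-\beta\beta^T)\nabla Q(\beta)$ vanishes.

Two observations will be used repeatedly. First, adding a multiple of $I$ to $S$ changes $Q$ on the sphere by a constant. Second,

$$
Q(\beta)=\Big\{\frac12\beta^TS\beta-(r-\lambda)^T\beta\Big\}+\sum_j\lambda_j(|\beta_j|-\beta_j). \tag{2}
$$

The last sum is nonnegative and vanishes on the nonnegative orthant. So if the expression in braces has a unique minimizer on a circle, and that minimizer has nonnegative components, it is also the unique minimizer of $Q$ on the circle.

Now let $p=4$, and read subscripts of vectors and coordinates modulo four. For parameters $t_1,\dots,t_4\in[0,1)$, put

$$
u_k=e_k+t_ke_{k-1}+t_kt_{k-1}e_{k-2}+t_kt_{k-1}t_{k-2}e_{k-3},\qquad
v_k=\frac{u_k}{\|u_k\|},\qquad s_k=\frac{t_k\|u_{k-1}\|}{\|u_k\|}.
$$

Since $u_k-t_ku_{k-1}=(1-t_1t_2t_3t_4)e_k$, the vector $v_k-s_kv_{k-1}$ is a positive multiple of $e_k$. In particular the $v_k$ form a basis. Write $\beta=\sum_kz_kv_k$ and define

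$$
F(\beta)=-z_1z_3-z_2z_4+\tfrac32m^2,\qquad m=z_1+z_2+z_3+z_4-1. \tag{3}
$$

Thus $F(\beta)=\frac12\beta^TH\beta-h^T\beta+\frac32$ for a symmetric matrix $H$, where $h^T\beta=3(1+m)$. Directly from (3),

$$
F(v_k)=0,\qquad F'_s(v_k;v_{k+2})=-1. \tag{4}
$$

Hence no $v_k$ is stationary for $F$.

The circle searched at step $k$ can be described by two numbers. If $D_k(\beta)=z_{k-1}+s_kz_k\neq0$, call

$$
(a,b)=-(z_{k-2},\,z_{k+1})/D_k(\beta)
$$

the *$k$th label* of $\beta$. Subtracting $z_k(v_k-s_kv_{k-1})$ from $\beta$ shows that $\mathcal C(\beta,e_k)$ is the set $\Gamma_k(a,b)$ of unit vectors of the form

$$
x(v_k-s_kv_{k-1})+y(v_{k-1}-av_{k-2}-bv_{k+1}). \tag{5}
$$

The point (5) equals $\{y/D_k(\beta)\}\beta$ plus a multiple of $e_k$. With $\eta=y-s_kx$, we have at this point

$$
F=axy+by\eta+\tfrac32m^2,\qquad m=x+\eta-(a+b)y-1, \tag{6}
$$

and its $(k+1)$th label is

$$
(a',b')=(-\eta,\ ay)/D',\qquad D'=x-s_{k+1}by. \tag{7}
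$$

**Lemma 1.** *Fix $k$ and a value of $(t_1,\dots,t_4)$. For all nearby parameters and all $(a,b)$ near zero, the restriction of $F$ to $\Gamma_k(a,b)$ has critical points $\beta^+$ and $\beta^-$ such that every global minimizer is one of them. They are analytic in $(a,b,t_1,\dots,t_4)$, with $\beta^+=v_k$ and $\beta^-=v_{k-1}$ when $a=b=0$. If a small quadratic polynomial is added to $F$, the two candidates persist and are jointly analytic in its coefficients as well.*

*Proof.* On $\Gamma_k(0,0)$ we have $F=\frac32m^2$. In the plane of this circle, $m=0$ is the secant line through $v_k$ and $v_{k-1}$. These two points are therefore nondegenerate minima, and $F>0$ on the rest of the circle. Parametrize the circles analytically by an angle, using the Gram–Schmidt process. The implicit function theorem continues both minima as locally unique critical points. By compactness, every global minimizer stays near one of them. □

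Note that $v_k$ has $(x,y)=(1,s_k)$ and $v_{k-1}$ has $(x,y)=(0,1)$. We shall find regions of labels on which $\beta^+$ is the better candidate and which the map (7) preserves.

## 3. CONVERGENCE ANALYSIS

Take $t_1=\dots=t_4=\frac12$. Then $s_k=\frac12$, and $v_1,v_2,v_3,v_4$ are

$$
\frac{(8,1,2,4)^T}{\sqrt{85}},\quad\frac{(4,8,1,2)^T}{\sqrt{85}},\quad\frac{(2,4,8,1)^T}{\sqrt{85}},\quad\frac{(1,2,4,8)^T}{\sqrt{85}}.
$$

Let

$$
S_*=\begin{pmatrix}13&5&-2&5\\5&13&5&-2\\-2&5&13&5\\5&-2&5&13\end{pmatrix},\qquad
r_*=\frac{45}{\sqrt{85}}\begin{pmatrix}1\\1\\1\\1\end{pmatrix}.
$$

The eigenvalues of $S_*$ are $21,15,15,1$.

**Theorem 1.** *There are a nonempty open subset $U$ of the unit sphere and a constant $C$ with the following property. For any $\lambda\ge0$, consider (1) with $S=S_*$ and $r=r_*+\lambda$. In every run with $\beta^0\in U$, each search has a unique minimizer and strictly decreases $Q$, and*

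$$
\|\beta^k-v_k\|\le C(2/3)^k,\qquad \|\operatorname{grad}Q(v_k)\|=15/\sqrt{17}.
$$

*In particular the sweeps converge to $(1,2,4,8)^T/\sqrt{85}$, and no limit point of the run is stationary.*

*Proof.* Put $d_k=2\beta_k-\beta_{k+1}$. Evaluation on the basis gives $d_k=15z_k/\sqrt{85}$. Hence

$$
\frac{45}{17}F=-d_1d_3-d_2d_4+\frac32\Big(\sum_j\beta_j-\frac{15}{\sqrt{85}}\Big)^2
=\frac12\beta^T(S_*-10I)\beta-r_*^T\beta+\text{constant}.
$$

The $v_k$ have positive components. By (2), it suffices to prove the assertions about the run for $F$, provided the run stays close to them. Moreover,

$$
(S_*-10I)v_4-r_*=(0,-30,15,0)^T/\sqrt{85}.
$$

This vector is orthogonal to $v_4$, so it equals $\operatorname{grad}Q(v_4)$. Its norm is $15/\sqrt{17}$, and cyclic symmetry gives the same norm at every $v_k$.

We next linearize (7) at $\beta^+$. Write $\simeq$ for equality up to $O(a^2+b^2)$, and put $x=1+\xi$. By Lemma 1, $\xi$ and $\eta$ are $O(|a|+|b|)$, so

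$$
\beta^+\simeq(1+\xi)v_k+\eta v_{k-1}-\tfrac a2v_{k-2}-\tfrac b2v_{k+1}.
$$

We have $v_k^Tv_{k\pm1}=10/17$ and $v_k^Tv_{k-2}=8/17$. The constraint therefore gives $17\xi+10\eta-4a-5b\simeq0$, and so

$$
m\simeq\xi+\eta-\tfrac a2-\tfrac b2\simeq\frac{14\eta-9a-7b}{34}. \tag{8}
$$

A tangent to $\Gamma_k(0,0)$ at $v_k$ is $v_{k-1}-\frac{10}{17}v_k$. Along it, $(x,y,\eta,m)$ has derivative $(-\frac{10}{17},\frac{12}{17},1,\frac7{17})$. The gradient of (6) in $(x,y)$ is $O(|a|+|b|)$ at $\beta^+$, so the change of tangent contributes only at second order. Criticality of $\beta^+$ thus gives

$$
\tfrac7{17}a+\tfrac12b+\tfrac{21}{17}m\simeq0. \tag{9}
$$

Solving (8) and (9) for $\eta$, and using (6) and (7), we obtain

$$
a'\simeq\frac a6+\frac{71}{147}b,\qquad b'\simeq\frac a2,\qquad F(\beta^+)\simeq\frac a2,\qquad F(\beta^-)\simeq b. \tag{10}
$$

Consider the region

$$
\mathcal K=\{(a,b):0<a<a_0,\ \tfrac34<b/a<1\}.
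$$

On $\mathcal K$ we have $F(\beta^-)-F(\beta^+)\ge a/4-O(a^2)$. With $\rho=b/a$,

$$
\frac{a'}a=\frac{49+142\rho}{294}+O(a),\qquad\frac{b'}{a'}=\frac{147}{49+142\rho}+O(a).
$$

The leading terms lie respectively in

$$
\big[\tfrac{311}{588},\tfrac{191}{294}\big]\subset\big(\tfrac12,\tfrac23\big)
\qquad\text{and}\qquad
\big[\tfrac{147}{191},\tfrac{294}{311}\big]\subset\big(\tfrac34,1\big).
$$

Thus, if $a_0$ is small, $\beta^+$ is the unique minimizer for every $(a,b)\in\mathcal K$, and for a constant $C_1$,

$$
(a',b')\in\mathcal K,\qquad \tfrac12a<a'<\tfrac23a,\qquad\|\beta^+-v_k\|\le C_1a. \tag{11}
$$

Let $U$ consist of the unit vectors at distance less than $4a_0$ from $v_4$ whose first label lies in $\mathcal K$ and has $a>a_0/2$. This set is open. For each such label it contains the normalization of $v_4-av_3-bv_2$. Induction using (11) proves uniqueness and the stated convergence from every point of $U$. Consecutive iterates are near different $v_k$, so they are distinct, and uniqueness makes each decrease strict. □

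The hypothesis of Zeng and Wu fails on the limiting circles $\Gamma_k(0,0)$, so their theorems are not contradicted. It does hold on every circle that the run visits.

The next result shows that the dimension in Theorem 1 cannot be lowered, even with general losses and penalties. Its proof adapts the two-block argument of Grippo and Sciandrone (2000).

**Theorem 2.** *Let $p\in\{2,3\}$ and $Q(\beta)=\ell(\beta)+\sum_j\pi_j(|\beta_j|)$. Assume that $\ell$ is differentiable and that each $\pi_j$ is differentiable on $(0,\infty)$ and right-differentiable at zero. Then every run has at least one stationary limit point.*

*Proof.* For $p=2$, the first search performed covers the whole sphere. Let $p=3$. The chain rule gives, as in the proof of Theorem 2 of Zeng and Wu (2013),

$$
Q'_s(\beta;\alpha)=\alpha^T(I-\beta\beta^T)g+\sum_{j:\beta_j=0}|\alpha_j|\pi_j'(0^+)
=\sum_j|\alpha_j|\,Q'_s(\beta;\operatorname{sign}(\alpha_j)e_j), \tag{12}
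$$

where $g$ depends only on $\beta$. This expression is unchanged when a multiple of $\beta$ is added to $\alpha$. Also, if $\beta$ minimizes $Q$ on a great circle containing $e_j$, then $Q'_s(\beta;\pm e_j)\ge0$.

Associate with each step $k\ge2$ the circle that it searches. If the step is skipped, then the preceding step was not, and we use the circle of that step. In both cases the circle contains $e_k$ (subscript modulo three), $\beta^{k-1}$ and $\beta^k$, and $\beta^k$ minimizes $Q$ on it.

The values $Q(\beta^k)$ decrease to a limit $Q_\infty$. Along a subsequence of $n$, the points $\beta^{3n+i}$ and their circles converge to points $\omega_i$ and circles $G_i$, for $0\le i\le3$. By continuity, $G_i$ contains $e_i$ and $\min_{G_i}Q=Q_\infty$. Hence, for $i\le2$, the point $\omega_i$ minimizes $Q$ on both $G_i$ and $G_{i+1}$.

Suppose that the third component of $\omega_1$ is nonzero. Adding a multiple of $\omega_1$ reduces any $\alpha$ to the case $\alpha_3=0$, and (12) shows that $\omega_1$ is stationary.

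Otherwise $\omega_1$ lies on the circle $G$ through $e_1$ and $e_2$. It cannot be parallel to both of these vectors, so $G_1=G$ or $G_2=G$. In the first case $\omega_0$ minimizes $Q$ on $G$ and on a circle through $e_3$. In the second case $\omega_2$ does. That point is stationary by (12). □

The linear term in Theorem 1 is also essential. If $r=\lambda=0$, the algorithm is classical coordinate relaxation of the Rayleigh quotient; see Ruhe (1974). Suppose that the values are not eventually constant. Then $Q_\infty<\min_jQ(e_j)$, so $Q$ is nonconstant on each limiting circle and has a single antipodal pair of minimizers there. The limits $\omega_i$ over a sweep then agree up to sign, and they are stationary.

## 4. STOPPING RULES AND INITIAL VALUES

### 4.1 Termination on an open set of data

The data of Theorem 1 satisfy exact equations. An implementation that compares consecutive sweeps with a positive tolerance is deceived by nearby data as well.

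**Theorem 3.** *There are constants $c,C,\varepsilon_0>0$ and a nonempty open set $U$ of unit vectors in $\mathbb R^4$ for which the following holds. Let $0<\varepsilon<\varepsilon_0$ and $\lambda\ge0$, let $S$ be symmetric, and suppose that*

$$
\Delta:=\|S-S_*\|+\|r-\lambda-r_*\|\le c\varepsilon .
$$

*Every run from $U$ satisfies $\|\beta^{4n}-\beta^{4n-4}\|\le\varepsilon$ for some $n\ge1$, and $\|\operatorname{grad}Q(\beta^{4n})\|>3$ at the first such $n$. Moreover, $\|\operatorname{grad}Q(\beta^k)\|>3$ for all $k\le\log_2(1/\varepsilon)-C$.*

*Proof.* By Lemma 1, the perturbation adds errors $O(\Delta)$ to the position of $\beta^+$, to its label, and to the difference between the values at $\beta^-$ and $\beta^+$. The inequalities leading to (11) have margins proportional to $a$. After enlarging $C_1$, there is therefore $c_1>0$ such that uniqueness and (11) persist whenever $(a,b)\in\mathcal K$ and $\Delta\le c_1a$. Take $U$ as before. Since $15/\sqrt{17}>3$, we may choose $a_0$ and $\varepsilon_0$ so small that the gradient norm exceeds three on $U$ and at all points $\beta^+$ so obtained.

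Take $\varepsilon_0\le C_1a_0$ and $c=2^{-9}c_1/C_1$. For $k\ge1$, let $a_k$ be the first entry of the label used at step $k$. By (11) there is a first $N$ with $a_N\le\varepsilon/(2C_1)$. We have $N\ge2$, so $a_N>\varepsilon/(4C_1)$. Inductively, $a_k>2^{-9}\varepsilon/C_1$ and (11) applies for all $k\le N+7$.

The range $N,\dots,N+7$ contains two consecutive multiples of four. Both corresponding iterates are within $\varepsilon/2$ of $v_4$, so the test is met by step $N+7$. Finally, $a_N>2^{-N}a_0$ gives $N\ge\log_2(2C_1a_0/\varepsilon)$. □

Consequently, in any neighborhood of the data of Theorem 1, no finite number of sweeps suffices to bring the gradient norm down to three. This remains true after any null set of data and initial values is discarded.

### 4.2 Deterministic initial values

To attract the point $e_1$, we move the loop close to the coordinate axes. From now on,

$$
(t_1,t_2,t_3,t_4)=(3t,2t,2t,2t)
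$$

with $t>0$ small, so that $s_k=t_k+O(t^3)$. Let $W_k$ be the set of unit vectors $\beta\ge0$ with $D_k(\beta)>0$ whose $k$th label satisfies

$$
0<a<\tfrac72t,\qquad|b|<10ta,\qquad b+a^2-s_ka>\tfrac12ta. \tag{13}
$$

**Lemma 2.** *For all sufficiently small $t>0$, we have $e_1\in W_2$ and $2\le h_1\le4$. If $\beta\in W_k$ has label $(a,b)$, then $\beta^+$ is the unique minimizer of $F$ on $\mathcal C(\beta,e_k)$, and*

$$
\beta^+\in W_{k+1},\qquad a'<a/2,\qquad\|\beta^+-v_k\|=O(a),\qquad2\le h^T\beta^+\le4 .
$$

*The $k$th component of $\beta^+$ is positive, and its other components are a common positive multiple of those of $\beta$.*

*Proof.* The vector $e_1$ is a positive multiple of $v_1-s_1v_4$. Hence $D_2(e_1)>0$ and its second label is $(s_1,0)$. This label satisfies (13) because $s_1-s_2=t+O(t^3)$. Also $h_1=3+O(t)$.

Apply Lemma 1 around $t=0$. If $\phi(t,a,b)$ is analytic and vanishes whenever $a=b=0$, then, uniformly under (13),

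$$
\phi(t,a,b)=\partial_a\phi(0,0,0)\,a+O(ta).
$$

So we only need first derivatives in $a$ at $t=b=0$. There the circle is $x^2+(1+a^2)y^2=1$, and

$$
F=axy+\tfrac32m^2,\qquad m=x+(1-a)y-1 .
$$

Near either $(1,0)$ or $(0,1)$, criticality reads $a+3m=O(a^2)$. It follows that, with errors $O(ta)$,

$$
\begin{aligned}
&x=1,\quad \eta=m=-a/3,\quad y=s_k-a/3&&\text{at }\beta^+,\\
&x=2a/3,\quad y=\eta=1,\quad m=-a/3&&\text{at }\beta^-.
\end{aligned}
$$

Substitution in (6) gives

$$
F(\beta^+)=s_ka-\tfrac16a^2+O(t^2a),\qquad F(\beta^-)=b+\tfrac56a^2+O(t^2a).
$$

By (13), $F(\beta^-)-F(\beta^+)\ge ta/2-O(t^2a)>0$. This proves uniqueness.

At $\beta^+$, formula (7) gives $D'=1+O(ta)$ and

$$
a'=a/3+O(ta),\qquad b'/a'=3s_k-a+O(t^2).
$$

Thus $0<a'<a/2$ and $|b'|<10ta'$. Furthermore,

$$
b'/a'+a'-s_{k+1}=3s_k-\tfrac23a-s_{k+1}+O(t^2)\ge\big(6-\tfrac73-3\big)t-O(t^2)>\tfrac12t .
$$

So the new label satisfies (13) with $k+1$ in place of $k$.

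Since $y\ge\frac56t-O(t^2)>0$ and $D_k(\beta)>0$, the observation after (5) gives the assertion about the components other than the $k$th. The $k$th component is $1+O(t)$. Hence $\beta^+\in W_{k+1}$. The distance bound follows from Lemma 1, and $h^T\beta^+=3(1+m)=3+O(t)$. □

Fix such a $t$. Choose $\tau$ so large that $S_0=H+\tau I$ is positive definite and $h^TS_0^{-1}h<1$.

**Theorem 4.** *(a) Let $p=4$, $S=S_0$ and $r=h+\lambda$, with any $\lambda\ge0$. The run from $e_1$ satisfies $\|\beta^k-v_k\|=O(2^{-k})$.*

*(b) For every common weight $\lambda_1=\dots=\lambda_5>0$, there is a problem (1) with $p=5$ and $S$ positive definite whose unconstrained minimizer $\hat\beta$ is nonzero, and for which the sweeps from $\hat\beta/\|\hat\beta\|$ converge to $(v_4,0)$.*

*In both cases every search performed has a unique minimizer, and no limit point is stationary.*

*Proof.* In (a) the first step is skipped. The remaining assertions follow from Lemma 2, (2) and (4).

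For (b), choose $\kappa>0$ with $\frac38(\kappa^2-\|S_0\|)\ge5\kappa$. Multiplying $Q$ by a positive constant does not change the runs, so we may assume that $\lambda_j=5\kappa$. Set

$$
S=\begin{pmatrix}S_0&\kappa h\\\kappa h^T&\kappa^2\end{pmatrix},\qquad r=\begin{pmatrix}h\\\kappa\end{pmatrix}+\lambda .
$$

The Schur complement $\kappa^2(1-h^TS_0^{-1}h)$ is positive, so $S$ is positive definite. Since $Se_5/\kappa=r-\lambda$, formula (2) gives $\hat\beta=e_5/\kappa$.

Let $\gamma\ge0$ be a unit vector of $\mathbb R^4\subset\mathbb R^5$ with $R=h^T\gamma\in[2,4]$. For $\sigma^2+\theta^2=1$, and with $x_-=\max(-x,0)$,

$$
\begin{aligned}
Q(\sigma\gamma+\theta e_5)-Q(\gamma)={}&(1-\sigma)R+\kappa\theta(\sigma R-1)\\
&+\tfrac12\theta^2(\kappa^2-\gamma^TS_0\gamma)+10\kappa(\theta_-+\sigma_-\|\gamma\|_1).
\end{aligned}
$$

Only the second term can be negative, and it is at least $-5\kappa|\theta|$. If $\theta<0$ or $\sigma\le-\frac12$, the last term compensates for it. If $|\sigma|<\frac12$, the third term does. In the remaining case, $\theta\ge0$ and $\sigma\ge\frac12$, it is nonnegative. The difference is therefore at least $(1-\sigma)R$, and $\gamma$ is the unique minimizer on $\mathcal C(\gamma,e_5)$.

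Taking $\gamma=e_1$ shows that the first step moves from $e_5$ to $e_1$. After that, the searches for $j\le4$ reproduce the run in (a). By Lemma 2 and the inequality just proved, the searches for $j=5$ do not move. □

## 5. APPLICATION TO RANDOM STARTS IN HIGH DIMENSIONS

We now add predictors that are orthogonal to one another, to the first four predictors, and to the response. Keep $H,h,\tau$ and $v_k$ as in Section 4.2. For $p\ge5$, $M\ge M_0=\|H\|$ and arbitrary weights $\lambda\ge0$, let

$$
S=\begin{pmatrix}H&0\\0&MI_{p-4}\end{pmatrix}+\tau I_p,\qquad
r_j=\begin{cases}h_j+\lambda_j,&j\le4,\\0,&j>4.\end{cases} \tag{14}
$$

For $M=M_0$, the norm and the condition number of $S$ do not depend on $p$.

**Theorem 5.** *There is a constant $c>0$, independent of $p$, $M$ and $\lambda$, with the following property. For the problem (14) there is a set of initial values, of uniform probability at least $1-6e^{-cp}$, from which every run has $\beta^{pn}\to(v_4,0)$ and has exactly the limit points $(v_k,0)$, $1\le k\le4$. At each of these points, $Q'_s=-1$ in some unit direction. For fixed $p\ge5$, the probability of this set tends to one as $M\to\infty$.*

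*Proof.* Split $\beta=(\beta_A,\beta_B)$ into its first four and its remaining components. After dropping a constant, $Q(\beta)=F(\beta_A)+E(\beta)$ on the sphere, where

$$
E(\beta)=\frac M2\|\beta_B\|^2+P(\beta),\qquad
P(\beta)=\sum_{j\le4}\lambda_j(|\beta_j|-\beta_j)+\sum_{j>4}\lambda_j|\beta_j| .
$$

Both $E$ and $P$ are nonnegative. Put

$$
L(\beta)=r^T\beta-\sum_j\lambda_j|\beta_j|=h^T\beta_A-P(\beta).
$$

*The searches for $j>4$.* Suppose that $L(\beta)>0$, so that $\beta_A\ne0$. Let $\tilde\beta$ be the unit vector in the direction of $\beta-\beta_je_j$. Then $L(\tilde\beta)>0$, and

$$
q:=\tilde\beta_A^TH\tilde\beta_A+M\|\tilde\beta_B\|^2\le M .
$$

For $\sigma^2+\theta^2=1$, using $|\sigma|\ge\sigma$ in the penalty gives

$$
Q(\sigma\tilde\beta+\theta e_j)-Q(\tilde\beta)\ge\tfrac12\theta^2(M-q)+(1-\sigma)L(\tilde\beta). \tag{15}
$$

So the search returns $\tilde\beta$.

*The first four searches.* For $\beta^0\ne\pm e_1$, let $w$ be the unit vector in the direction of $\beta^0-\beta^0_1e_1$. We claim that there is $\delta\in(0,1)$, independent of $p$, $M$ and $\lambda$, such that

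$$
\|w_A\|\le\delta\quad\text{or}\quad M\|w_B\|^2\ge1/\delta \tag{16}
$$

implies

$$
L(\beta^4)>0\quad\text{and}\quad\beta^4_A/\|\beta^4_A\|\in W_1. \tag{17}
$$

Suppose not. Then there is a sequence of problems and runs violating (17) along which either $\|w_A\|\to0$ or $M\|w_B\|^2\to\infty$. Let $\gamma^1=e_1,\gamma^2,\gamma^3,\gamma^4$ be the first four iterates in Theorem 4(a). We show that, along the sequence,

$$
\beta^k_A\to\gamma^k\quad\text{and}\quad E(\beta^k)\to0,\qquad k=1,2,3,4. \tag{18}
$$

Write $\beta^1=\theta e_1+\sigma w$. We have $Q(\beta^1)\le Q(e_1)=F(e_1)$, and $F$ is bounded on the unit ball. Hence $M\sigma^2\|w_B\|^2$ is bounded, and under either alternative $\sigma w_A\to0$. Therefore $\beta^1_A=\theta e_1+o(1)$ and $\|\beta^1_B\|^2=1-\theta^2+o(1)$. Using $E\ge\frac12M_0\|\beta_B\|^2$, we obtain

$$
0\ge Q(\beta^1)-F(e_1)\ge\tfrac12(M_0-H_{11})(1-\theta^2)+h_1(1-\theta)+o(1).
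$$

Since $M_0\ge H_{11}$ and $h_1\ge2$, this forces $\theta\to1$. Then $E(\beta^1)\le F(e_1)-F(\beta_A^1)\to0$, which proves (18) for $k=1$.

Assume (18) for $k-1$, where $2\le k\le4$. By Lemma 2, $\gamma^{k-1}$ is orthogonal to $e_k$, and $\gamma^k=x_ke_k+y_k\gamma^{k-1}$ with $x_k,y_k>0$. The vector $x_ke_k+y_k\beta^{k-1}$ has norm tending to one. Increasing the $k$th component cannot increase $P$, so

$$
E(x_ke_k+y_k\beta^{k-1})\le(y_k+y_k^2)E(\beta^{k-1})\to0 .
$$

The normalization of this vector is a candidate at step $k$. Thus $\limsup Q(\beta^k)\le F(\gamma^k)$.

On the other hand, $e_k$ and $\beta^{k-1}$ are asymptotically orthonormal, so every limit point of $\beta^k_A$ lies on $\mathcal C(\gamma^{k-1},e_k)$. Since $E\ge0$, the value of $F$ at such a point is at most $F(\gamma^k)$. Uniqueness in Lemma 2 gives $\beta_A^k\to\gamma^k$, and then $E(\beta^k)\to0$. This proves (18).

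All components of $\gamma^4$ are positive, so it is an interior point of $W_1$ in the unit sphere of $\mathbb R^4$. Also $L(\beta^4)\to h^T\gamma^4\ge2$. Hence (17) eventually holds, a contradiction.

*The rest of the run.* Assume (16). By (15) and (17), the first sweep ends at $(\beta^4_A/\|\beta^4_A\|,0)\in W_1\times\{0\}$. In each later sweep, the first four searches stay in $\mathbb R^4\times\{0\}$ and obey Lemma 2. They end with $L\ge2$, so by (15) the remaining searches do not move. This gives the stated limits, and (4) gives the directional derivatives.

*The probability of (16).* If $\beta^0$ is uniform, then $w$ is uniform on the unit sphere of $\mathbb R^{p-1}$. A coordinate of such a vector exceeds $u\in(0,1)$ with probability at most $e^{-(p-1)u^2/2}$ (Ball, 1997, Lemma 2.2). Since $w_1=0$,

$$
\Pr(\|w_A\|>\delta)\le6e^{-(p-1)\delta^2/6}\le6e^{-p\delta^2/8}.
$$

Finally, $w_B\ne0$ almost surely. For fixed $p$, the second alternative in (16) therefore has probability tending to one as $M\to\infty$. □

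It follows that at least $e^{cp}/12$ independent uniform starts are needed for an even chance that one of the runs has a stationary limit point.

The exponential order in Theorem 5 is correct when $\lambda=0$ and $M=M_0$. In that case $Q$ has a Lipschitz constant on the sphere that does not depend on $p$, and by (4) its minimum is below $Q(v_4,0)$ by a fixed amount. A cap of fixed radius therefore consists of starts that cannot converge to $(v_4,0)$. Such a cap has probability at least $e^{-Cp}$ for some constant $C$.

## 6. DISCUSSIONS

The examples limit how far the convergence theory of Zeng and Wu can be extended. When $p\ge4$, a well-conditioned least squares loss, strict descent, uniqueness in every search performed, and geometric convergence of the sweeps do not together imply stationarity. Adding a random start does not give an almost sure guarantee. The steps in Theorem 1 keep a length bounded away from zero while the decreases tend to zero. Hence the algorithm also lacks the sufficient decrease property on which Kurdyka–Łojasiewicz arguments rest. In practice, the values $Q'_s(\beta;\pm e_j)$ should be checked before termination, since by (12) they decide stationarity.

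Our results concern the fixed cyclic order with global searches, and they are worst-case results. In particular, $r$ is chosen to match the weights $\lambda$. We do not claim that non-stationary limits persist on an open set of data, and the neighborhood in Theorem 3 shrinks with the tolerance. The examples also use a nonzero linear term. We have not determined whether an attracting non-stationary loop exists when $r=0$ and $\lambda>0$, which is the case of sparse principal components.
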